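# Invariant Lipschitz Bandits: The Limits of Adaptive Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the reward of a Lipschitz bandit in $\mathbb R^d$ is invariant under a finite group $G$, the worst-case regret falls by the factor $|G|^{1/(d+2)}$. Tran and Tran-Thanh conjectured that adaptive discretization retains this gain, with $d$ replaced by the near-optimality dimension $z$. We disprove the conjecture and determine the true gain. For a finite group, $|G|$ must be replaced by the least index of a subgroup that fixes a subspace of dimension greater than $z$. For every compact group and every $z$, we determine the minimax regret up to a constant factor. Its exponent is read from chains of stabilizers and can be discontinuous in $z$, and fractional powers of $\log n$ can be unavoidable. We also characterize the exponents achievable when $z$ is unknown. Adapting to $z$, which is essentially free without symmetry, can have a polynomial cost.

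***Keywords—*** Bandit Theory, Symmetry, Near-Optimality Dimension, Lower Bounds.

## 1 Introduction

In a Lipschitz bandit, an agent repeatedly selects an arm from a metric space and receives a noisy reward whose mean is Lipschitz in the arm. Over $n$ rounds in $d$ dimensions, a uniform mesh gives regret $\tilde O(n^{\frac{d+1}{d+2}})$. Adaptive discretization does better when few arms are nearly optimal. If the $r$-optimal arms are covered by $O(r^{-z})$ balls of radius $r$, then `Zooming` [7] and `HOO` [4] have regret $\tilde O(n^{\frac{z+1}{z+2}})$ without knowing $z$.

Symmetry offers a second saving. Relabelling identical machines does not change the value of a schedule, and rotating both factors of a matrix factorization does not change their product. Tran and Tran-Thanh [14] modelled such problems as invariant Lipschitz bandits. For a known finite group $G$ of isometries and large $n$, they showed that the minimax regret is $\tilde\Theta(|G|^{-\frac1{d+2}}n^{\frac{d+1}{d+2}})$.

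In their conclusion they conjecture that the two savings combine. This would give a bound with leading term

$$
a\left(\frac{\log n}{|G|}\right)^{\frac1{z+2}}n^{\frac{z+1}{z+2}},\tag{1}
$$

where, as in their theorem, we understand $a$ to be independent of $G$ and $n$ to be at least a polynomial in $|G|$. They also name an obstacle: a near-optimal set can have any shape, so its share of a fundamental domain is hard to control. We ask how much a known symmetry can improve on adaptive discretization.

### 1.1 Our Contributions

1. **Finite groups.** The minimax regret is of order $\gamma(z)^{-\frac1{z+2}}n^{\frac{z+1}{z+2}}$, where $\gamma(z)$ is the least index of a subgroup fixing a subspace of dimension greater than $z$. Hence (1) is false, even for irreducible groups. For permutations of $d$ coordinates, $\gamma(z)\le d^z$, whereas $|G|=d!$.
2. **Compact groups.** The minimax regret is either zero or of order $n^{\frac{\varphi+1}{\varphi+2}}(\log n)^{\frac{\beta}{\varphi+2}}$, for explicit $\varphi=\varphi(z)$ and $\beta=\beta(z)$. For the symmetry of matrix factorization, $\varphi$ has jumps. For tori, $\beta$ can be positive.
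3. **Unknown dimension.** We give a necessary and sufficient condition for one strategy to achieve a prescribed exponent at every $z$. Whenever $\varphi$ has a jump, no strategy is minimax optimal for all $z$.

The main step is a sharp count of the separated orbits that fit in an invariant set with given covering numbers.

### 1.2 Related Works

Adaptive discretization is due to Kleinberg, Slivkins and Upfal [7] and Bubeck et al. [4]. Slivkins [12] proved lower bounds for a given zooming dimension, and Potfer and Perchet [11] recently gave instance-dependent integral bounds. One can run `Zooming` on the space of orbits, but its guarantee then involves a dimension measured in that space. This leaves open how much is gained over ignoring the symmetry, which is the question raised in [14].

Later work on invariance expresses the gain through the whole quotient. Tahmasebi and Jegelka [13] use its dimension and volume for kernel regression. Brown, Cioba and Bogunovic [3] treat invariant Bayesian optimization, and Dorn, Chen and Xie [5] treat Gaussian-process bandits on quotients by free actions. Nembe [10] shows that the gain from cyclic groups saturates in functional data analysis. In our problem the answer also depends on the non-generic orbits, which have zero volume.

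Our bandit arguments adapt standard ones. The upper bound follows the analysis of `MOSS` [1], [8, Ch. 9], and the lower bound uses bump functions as in [7, 12]. The trade-off argument follows Locatelli and Carpentier [9] and Hadiji [6], who study unknown smoothness. Here the smoothness is known. The geometric input is the classical slice theorem [2].

### 1.3 Outline

Section 2 sets up the problem. Section 3 counts near-optimal orbits and gives the upper bounds. Section 4 gives the lower bounds and treats unknown $z$, and Section 5 concludes. Proofs are in Appendices A–D and examples in Appendix E.

## 2 Preliminary and Problem Setup

### 2.1 Preliminary

Let $B$ be the closed unit ball of $\mathbb R^d$ and $G$ a closed subgroup of $O(d)$. The set of arms $\mathcal X$ is compact, convex and $G$-invariant, with $\rho_0B\subseteq\mathcal X\subseteq B$ for some $\rho_0>0$. Every convex body takes this form after its centroid is moved to the origin and it is rescaled. We write $r_j=2^{-j}$.

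**Coverings and packings.** Let $N(S,r)$ be the least number of closed Euclidean balls of radius $r$ that cover $S$. Put $\mathcal D_G(x,y)=\min_{g\in G}\|x-gy\|$. An *$r$-packing* is a set whose pairwise $\mathcal D_G$-distances exceed $2r$. Let $P_G(S,r)$ be the largest size of an $r$-packing in $S$.

**Proposition 1.** *Let $r,s>0$, $a\ge0$ and $t\ge1$.*

1. *$N(S+aB,r)\le(1+2(a+s)/r)^dN(S,s)$.*
2. *A $\mathcal D_G$-ball of radius $2tr$ contains at most $(1+2t)^d$ points of an $r$-packing. Hence $P_G(S,r)\le(3t)^dP_G(S,tr)$.*
3. *If $S$ is invariant and $P\subseteq S$ is an $r$-packing, then $\sum_{x\in P}N(Gx,r)\le N(S,r)$.*

*Proof.* Parts 1 and 2 are the usual volume bounds. In part 2, first move each point within its orbit to be nearest the centre. For part 3, no ball of radius $r$ meets two of the orbits. ∎

**Stabilizers.** Write $G_x$ for the stabilizer of $x$, and $\mathrm{Fix}(H)$ for the subspace fixed pointwise by $H$.

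**Definition 2.** For finite $G$ and $0<z<d$, let
$$\gamma(z)=\min\{[G:H]: H\le G,\ \dim\mathrm{Fix}(H)>z\}.$$

For a stabilizer $H=G_x$, let $o(H)=\dim Gx$. Let $q(H)$ be the dimension of the space of $H$-fixed vectors normal to $Gx$ at $x$, and put $m(H)=q(H)+o(H)$. The points with stabilizer conjugate to $H$ form a set of dimension $m(H)$, consisting of a $q(H)$-parameter family of $o(H)$-dimensional orbits.

A *chain* $c$ is a sequence of stabilizers $G=H_0\supsetneq\dots\supsetneq H_k$ with $k\ge0$. Write $q_i,o_i,m_i$ for the values at $H_i$, and $o(c)=o_k$. The $o_i$ are nondecreasing and $o_0=0$. The $q_i$, and hence the $m_i$, strictly increase (Appendix A.2).

**Definition 3.** Let $\varphi_c$ be the least nonnegative, nondecreasing, concave function on $[0,\infty)$ with $\varphi_c(m_i)\ge q_i$ for all $i$.

If $\varphi_c$ has derivative $s\in(0,1)$ at $z$, and its tangent line there contains $\nu$ of the points $(m_i,q_i)$, put $\beta_c(z)=(\nu-2)(1-s)$. Otherwise put $\beta_c(z)=0$. Define
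$$\varphi(z;w)=\max\{\varphi_c(z):o(c)\le w\},$$
and let $\beta(z;w)$ be the largest $\beta_c(z)$ among the maximizing chains. Finally, put $\varphi(z)=\varphi(z;z)$ and $\beta(z)=\beta(z;z)$.

Each $\varphi_c$ is piecewise linear with $\varphi_c(z)\le z$, and only finitely many such functions occur.

### 2.2 Problem formulation

In round $t\le n$ the agent plays $X_t\in\mathcal X$ and receives an independent reward in $[0,1]$ with mean $f(X_t)$. The agent knows $n$ and $G$. Put $f^*=\max f$, $\Delta=f^*-f$ and $\mathcal X_r=\{x\in\mathcal X:\Delta(x)\le r\}$. The regret is $\mathbf R_n=\mathbb E\sum_t\Delta(X_t)$. Fix a constant $C\ge100^d$.

**Assumption 1 (Lipschitz continuity).** $|f(x)-f(y)|\le\|x-y\|$.

**Assumption 2 (Invariance).** $f(gx)=f(x)$ for all $g\in G$.

**Assumption 3 (Near-optimality dimension $z$).** $N(\mathcal X_r,r)\le Cr^{-z}$ for $0<r\le1$.

Assumption 3 is the form in which the near-optimality dimension enters the bounds of [4]. Assumptions 1 and 2 make $f$ 1-Lipschitz for $\mathcal D_G$.

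Let $\mathcal F(z)$ be the class of instances satisfying all three assumptions, and $\mathbf R_n^*(z)$ its minimax regret. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $G$, $\mathcal X$, $C$ and the dimension parameters, but not on the horizon or the scale.

### 2.3 A warm-up: rotations

Let a cyclic group rotate the last two coordinates of $\mathbb R^d$. If $z<d-2$, a hard instance fits in the fixed subspace, with rewards decreasing away from it. The relevant orbits are single points, so the group gives no help, however large it is.

Next let all rotations act on the plane. A disc of radius $R$ about the origin needs about $(R/r)^2$ balls of radius $r$ and contains about $R/r$ separated orbits. A budget of $r^{-z}$ balls therefore allows $r^{-z/2}$ orbits. This exceeds the $r^{-(z-1)}$ suggested by subtracting the orbit dimension. But if $z<1$, no circle can be optimal, so the origin is optimal and the regret is zero.

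In general, a near-optimal set can follow different types of orbits at different scales. Chains record these possibilities.

## 3 `OrbitTree` algorithm and regret analysis

### 3.1 Counting near-optimal orbits

**Lemma 4.** *If $G$ is finite, $0<z<d$, $f\in\mathcal F(z)$ and $0<r\le1$, then*
$$P_G(\mathcal X_r,r)\le\frac{Cr^{-z}}{\gamma(z)}+21^d|G|^{2d}r^{-\lfloor z\rfloor}.$$

Let $\mathcal Y_w=\{x\in\mathcal X:\dim Gx\le w\}$. An optimal orbit lies in every $\mathcal X_r$. Hence **every optimal arm of an instance in $\mathcal F(z)$ lies in $\mathcal Y_z$.**

**Lemma 5.** *For $0<z\le w\le d$, $f\in\mathcal F(z)$ and $L\ge0$,*
$$P_G(\mathcal X_{r_L}\cap\mathcal Y_w,r_L)\lesssim2^{L\varphi(z;w)}(L+1)^{\beta(z;w)}.$$

The idea is to assign to each point a chain, together with the number $\ell_i$ of dyadic scales at which its stabilizer appears to be $H_i$. There are about $2^{\sum\ell_iq_i}$ orbits with these data, and each uses about $2^{\sum\ell_io_i}$ balls of the budget. Optimizing over $\ell$ gives $\varphi$. Counting the nearly optimal $\ell$ gives $\beta$.

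### 3.2 `OrbitTree`: adaptive discretization of the orbits

The algorithm takes a depth $L$ and a set $\mathcal Y\subseteq\mathcal X$ containing $0$. Let $V_0=\{0\}$. For $1\le j\le L$, let $V_j$ be a maximal subset of $\mathcal Y$ with pairwise $\mathcal D_G$-distances above $r_j$. Its points are the nodes of depth $j$. The parent of a node is a nearest point of $V_{j-1}$.

Each node keeps its own samples. Put $h_j=L-j+1$, $a_j=h_j/r_j$ and $n_j=dh_j4^j$. A node $v$ of depth $j$, with empirical mean $\hat f_v(s)$ after $s$ plays, has index
$$U_v(s)=\hat f_v(s)+3r_j+a_j/s,\qquad U_v(0)=\infty.$$

> **Algorithm 1 (`OrbitTree`).** Initially only the root is active. In each round:
> 1. Play an active node of largest index.
> 2. If it has depth $j<L$ and has now been played $n_j+1$ times, replace it by its children.

**Proposition 6.** *Suppose $\mathcal Y$ contains an optimal arm and $P_G(\mathcal X_{r_j}\cap\mathcal Y,r_j)\le Q$ for $0\le j\le L$. Then $\mathbf R_n\le15n2^{-L}+A^dQ2^L$ for an absolute constant $A$.*

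**Theorem 7.** *There are an absolute constant $A$ and exponents $p=p(d,z)$ for which the following hold.*

1. *Let $G$ be finite and $0<z<d$. If $z$ is an integer, assume also $C\ge|G|^{2d+1}$. For $n\ge(C|G|/\rho_0)^p$,*
$$\mathbf R_n^*(z)\le A^d\left(\frac C{\gamma(z)}\right)^{\frac1{z+2}}n^{\frac{z+1}{z+2}}.$$
2. *Let $G$ be compact and $0<z\le d$. If $\varphi(z)=0$, then $\mathbf R_n^*(z)=0$. Otherwise, for large $n$,*
$$\mathbf R_n^*(z)\lesssim n^{\frac{\varphi(z)+1}{\varphi(z)+2}}(\log n)^{\frac{\beta(z)}{\varphi(z)+2}}.$$

## 4 Regret Lower Bound

Both parts of Theorem 7 are tight.

**Theorem 8.** *The constants $A$ and $p$ can be chosen so that the following also hold.*

1. *Let $G$ be finite and $0<z<d$. For $n\ge(C|G|/\rho_0)^p$,*
$$\mathbf R_n^*(z)\ge A^{-d}\left(\frac C{\gamma(z)}\right)^{\frac1{z+2}}n^{\frac{z+1}{z+2}}.$$
2. *Let $G$ be compact, $0<z\le d$ and $\varphi(z)>0$. For large $n$,*
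$$\mathbf R_n^*(z)\gtrsim n^{\frac{\varphi(z)+1}{\varphi(z)+2}}(\log n)^{\frac{\beta(z)}{\varphi(z)+2}}.$$

The proof builds a flat set of good arms containing as many orbits as Section 3.1 permits, and hides a bump on one of them. Assumption 3 must hold at every scale, including those below the width of the bump.

Part 1 applies at horizons polynomial in $|G|$, where $\log n=O(\log|G|)$. For fixed $d,z,C$ and $\mathcal X=B$, it therefore refutes (1) along any family with $|G|/(\gamma(z)\log|G|)\to\infty$. Example 15 gives such families. The equality $\gamma(z)=|G|$ holds exactly when no nonidentity element fixes a subspace of dimension greater than $z$.

The strategy behind Theorem 7 uses $z$. Call $\theta:(0,d]\to[\frac12,1]$ *achievable* if one sequence of strategies, indexed by $n$, has worst-case regret at most $n^{\theta(z)+o(1)}$ on $\mathcal F(z)$ for every $z$.

**Theorem 9.** *A function $\theta$ is achievable if and only if*
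$$\theta(z)\ge(1-\theta(w))(1+\varphi(z;w))\qquad\text{for all }0<z\le w\le d.\tag{2}$$

Suppose a strategy has the minimax exponent $\frac{\varphi(w)+1}{\varphi(w)+2}$ at $w$. As $z\uparrow w$, the right side of (2) tends to that same exponent. If $\varphi$ jumps at $w$, the strategy is therefore polynomially suboptimal for all $z$ slightly below $w$. For finite groups $\varphi(z;w)=z$, and the minimax exponents do satisfy (2).

## 5 Conclusion

The benefit of symmetry to adaptive discretization is set by the small orbits on which near-optimal arms can concentrate. For finite groups this replaces $|G|$ by $\gamma(z)$. For continuous groups it changes the exponent and can prevent adaptation.

For finite groups, our bounds differ by $e^{O(d)}$, and at integer $z$ they match only for large $C$. For general compact groups, we have not tracked how the constants depend on $G$. We have not addressed computational cost.

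## References

1. J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
2. G. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.
3. T. Brown, A. Cioba and I. Bogunovic. Sample-efficient Bayesian optimisation using known invariances. arXiv:2410.16972.
4. S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári. X-armed bandits. JMLR, 2011.
5. Y. Dorn, C. Chen and N. Xie. Manifold-aware information gain and lower bounds for Gaussian-process bandits on Riemannian quotient spaces. arXiv:2605.13524.
6. H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.
7. R. Kleinberg, A. Slivkins and E. Upfal. Bandits and experts in metric spaces. JACM, 2019.
8. T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
9. A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. COLT, 2018.
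10. J. Nembe. How far can symmetry help? Phase transitions and symmetry selection in sparse functional data analysis. arXiv:2608.27055.
11. M. Potfer and V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748.
12. A. Slivkins. Contextual bandits with similarity information. JMLR, 2014.
13. B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269.
14. N. P. Tran and L. Tran-Thanh. Invariant Lipschitz bandits: a side observation approach. arXiv:2212.07524.

# Appendix

## A Properties of Near-Optimal Orbits

### A.1 Proof of Lemma 4

Suppose $H\le G$ is generated by elements that move $x$ by at most $\delta$. Every $h\in H$ is a word of length at most $|G|$ in these elements, so $\|hx-x\|\le|G|\delta$. Averaging over $H$ gives
$$\operatorname{dist}(x,\mathrm{Fix}(H))\le|G|\delta.\tag{3}$$

Let $\Sigma$ be the union of the subspaces $\mathrm{Fix}(H)$ of dimension at most $z$. Each is an intersection of at most $d$ subspaces $\mathrm{Fix}(g)$, so there are at most $|G|^d$ of them. By Proposition 1, the points of $B$ within $2|G|r$ of $\Sigma$ are covered by $(7|G|)^d|G|^d(3/r)^{\lfloor z\rfloor}$ balls of radius $r$. Each ball contains at most one point of an $r$-packing.

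For any other point $x$, let $H$ be generated by the elements that move $x$ by at most $2r$. By (3), $\dim\mathrm{Fix}(H)>z$, so $[G:H]\ge\gamma(z)$. Representatives of different left cosets send $x$ to points more than $2r$ apart. Thus $N(Gx,r)\ge\gamma(z)$. By Proposition 1(3), an $r$-packing of $\mathcal X_r$ has at most $Cr^{-z}/\gamma(z)$ such points. ∎

### A.2 Slices

For the inductions we allow any compact Lie group $G$ acting orthogonally, not necessarily faithfully, on a Euclidean space $V$. Let $y\in V$, $H=G_y$ and $W=(T_yGy)^\perp$. Then $W$ is $H$-invariant and contains $y$.

We use the slice theorem [2, Ch. VI, §2] in the following form: *for small $\rho>0$, the map $[g,u]\mapsto g(y+\rho u)$ is an equivariant diffeomorphism from $G\times_H\{u\in W:\|u\|<2\}$ onto an open neighbourhood of $Gy$.*

**Lemma 10.** *For small $\rho$ the following hold, with constants depending on $G,y,\rho$.*

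1. *For $u,u'\in W\cap B$, we have $G_{y+\rho u}=H_u$ and $\mathcal D_G(y+\rho u,y+\rho u')\asymp\mathcal D_H(u,u')$.*
2. *For nonempty $H$-invariant $S\subseteq W\cap B$ and $0<r\le1$, we have $N(G(y+\rho S),r)\asymp r^{-o(H)}N(S,r)$.*
3. *The stabilizers of $H$ on $W$ are exactly the stabilizers of $G$ on $V$ that lie in $H$. Passing from $(G,V)$ to $(H,W)$ preserves $q$ and lowers $o$ by $o(H)$.*

*Proof.* The identity of stabilizers follows from equivariance.

Cover $G/H$ by the interiors of finitely many closed coordinate balls, each with a smooth section $\sigma$ defined on a neighbourhood of it. The maps $(b,u)\mapsto\sigma(b)(y+\rho u)$ are bi-Lipschitz charts of the closed tube $G(y+\rho(W\cap B))$. In each chart, $G(y+\rho S)$ is the product of an $o(H)$-dimensional ball and $S$. This proves part 2.

By compactness, any two sufficiently close points of the tube share a chart. The second coordinate of a point of $G(y+\rho u)$ lies in $Hu$. This gives $\mathcal D_H\lesssim\mathcal D_G$ when $\mathcal D_G$ is small, and otherwise the inequality follows from $\mathcal D_H\le2$. The reverse inequality is immediate. This proves part 1.

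For part 3, every $H_u$ is a stabilizer of $G$ by part 1. Conversely, suppose $H'=G_v\subseteq H$. Let $u$ maximize $\langle u,y\rangle$ over the orbit of $v$ under the centralizer of $H'$. Then $G_u=H'$, and $\langle u,\xi y\rangle=0$ for every $H'$-fixed $\xi$ in the Lie algebra $\mathfrak g$. Since $H'$ fixes $u$ and $y$, averaging $\xi$ over $H'$ extends this to all $\xi\in\mathfrak g$. So $u\in W$ and $H_u=H'$.

Finally, with superscripts denoting fixed subspaces,
$$q(H')=\dim V^{H'}-\dim(\mathfrak g/\mathfrak h')^{H'}.$$
As $H'$-modules, $V\cong\mathfrak g/\mathfrak h\oplus W$ and $\mathfrak g/\mathfrak h'\cong\mathfrak g/\mathfrak h\oplus\mathfrak h/\mathfrak h'$. The claims about $q$ and $o$ follow. ∎

If $H_u\subsetneq H$, then $W^H\oplus\mathbb Ru$ is fixed by $H_u$ and normal to $Hu$ at $u$. Hence $q(H_u)>q(H)$, as claimed in Section 2.1.

Below we write $V=\mathrm{Fix}(G)\oplus V'$ and take slices inside $V'$, at points $y\ne0$. A chain $c'$ for $(H,W)$ then gives a chain $c=(G,c')$ for $(G,V)$. With primes marking the values for $(H,W)$,
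$$q_i=q_0+q_i',\qquad o_i=o(H)+o_i'\qquad(i\ge1).\tag{4}$$

A *profile of length $L$* for $c$ is a vector $\ell=(\ell_0,\dots,\ell_k)$ of nonnegative integers with sum $L$. We write $\ell\cdot q=\sum_i\ell_iq_i$, and similarly for $o$ and $m$.

### A.3 Proof of Lemma 5

**Lemma 11.** *There is a finite set of chains such that, for every $L$, the ball $B$ is covered by sets $\mathcal U(c,\ell)\subseteq B$, indexed by these chains and their profiles of length $L$, with*
$$P_G(\mathcal U(c,\ell),r_L)\lesssim2^{\ell\cdot q}.$$
*Moreover, every $x\in\mathcal U(c,\ell)$ satisfies $N(Gx,r_L)\gtrsim2^{\ell\cdot o}$ and $\dim Gx\ge o(c)$.*

*Proof.* Induct on $\dim V'$. Assign the points whose $V'$-component has norm at most $r_L$ to the chain $(G)$ and the profile $(L)$. The claims hold for this set, which is all of $B$ if $V'=0$.

Otherwise, cover the shell $\{y\in V':\frac12\le\|y\|\le1\}$ by finitely many tubes $G(y+\rho(W\cap B))$ centred in it. Since $H=G_y$ fixes $y\in W$, the induction hypothesis applies to $(H,W)$ and gives sets $\mathcal U'(c',\ell')$. For $0\le t<L$ and $\ell'$ of length $L-t$, take the intersection of $B$ with
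$$(\mathrm{Fix}(G)\cap B)+2^{-t}G\bigl(y+\rho\,\mathcal U'(c',\ell')\bigr).$$
Label it by $c=(G,c')$ and $\ell=(t,\ell')$, merging sets with equal labels. These sets cover the remaining points.

By Lemma 10(1), Proposition 1(2) and (4), the packing number is $\lesssim2^{Lq_0}2^{\ell'\cdot q'}=2^{\ell\cdot q}$. By Lemma 10(2), each orbit needs $\gtrsim2^{(L-t)o(H)}2^{\ell'\cdot o'}=2^{\ell\cdot o}$ balls. The orbit arising from $u\in\mathcal U'(c',\ell')$ has dimension $o(H)+\dim Hu\ge o(c)$. ∎

*Proof of Lemma 5.* Take an $r_L$-packing of $\mathcal X_{r_L}\cap\mathcal Y_w$. Only chains with $o(c)\le w$ can receive its points. Fix such a chain. It suffices to show that the number of points in $\bigcup_\ell\mathcal U(c,\ell)$ is $\lesssim2^{L\varphi_c(z)}(L+1)^{\beta_c(z)}$.

If $\varphi_c(z)=z$, use Assumption 3. If $z\ge m_k$, use $\sum_\ell2^{\ell\cdot q}\le2^k2^{Lq_k}$, which holds because $q_i\le q_k-1$ for $i<k$.

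In the remaining case, $\varphi_c$ has a supporting line $m\mapsto\alpha+sm$ at $z$ with $0<s<1$. At a corner, choose one that touches the graph only there. Let $I$ be the set of indices whose points lie on the line, and put $b=\max(|I|-2,0)$. Then $\beta_c(z)=b(1-s)$.

With $a=\alpha/(1-s)$ and $\lambda=s/(1-s)$, we can write
$$q_i=a+\lambda o_i-e_i,$$
where $e_i=0$ on $I$ and $e_i>0$ off $I$. The $o_i$ with $i\in I$ are distinct, since the $q_i$ are.

Fix an integer $t$. A profile with $\ell\cdot o=t$ is determined by its coordinates off $I$ and $b$ of its coordinates in $I$. Summing geometric series in the coordinates off $I$ gives
$$\sum_{\ell\cdot o=t}2^{\ell\cdot q}\lesssim2^{aL+\lambda t}(L+1)^b.$$

Let $\tau$ be real. The points with $\ell\cdot o\le\tau$ therefore number $\lesssim2^{aL+\lambda\tau}(L+1)^b$. By Proposition 1(3), the others number $\lesssim2^{zL-\tau}$. Choose
$$\tau=(1-s)\bigl((z-a)L-b\log_2(L+1)\bigr).$$
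Both bounds then equal $2^{(\alpha+sz)L}(L+1)^{b(1-s)}$, as required. ∎

## B Regret Upper Bound of `OrbitTree`

*Proof of Proposition 6.* Draw an independent infinite sequence of rewards for each node in advance. By Proposition 1(2), each node has at most $5^d$ children.

**First step: underestimation.** Take a node $v_L$ of depth $L$ within $r_L$ of an optimal arm. Its ancestor $v_j$ of depth $j$ has $\Delta(v_j)\le2r_j$. Put
$$Z_j=\sup_{s\ge1}(f^*-U_{v_j}(s))_+,\qquad Z=\max_jZ_j.$$

Let $S_s=s(f(v_j)-\hat f_{v_j}(s))$. For $b>0$, Hoeffding's lemma shows that $\exp(8bS_s-8b^2s)$ is a supermartingale. The maximal inequality gives $\mathbb P(\exists s:S_s\ge a+bs)\le e^{-8ab}$. Hence
$$\mathbb P(Z_j>y)\le e^{-8a_j(r_j+y)},\qquad\mathbb EZ\le\sum_jr_je^{-8h_j}\le r_L.$$

Some $v_j$ is always active, so every played node has index at least $f^*-Z$. Plays with gap at most $\max(3Z,12r_L)$ contribute at most $15nr_L$ in expectation. Call all other plays *charged*.

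**Second step: one node.** Call a node $v$ of depth $j$ *bad* if $\Delta(v)>12r_j$. If $v$ is played with $s$ previous samples and $\Delta(v)>2Z$, then
$$U_v(s)>f(v)+\Delta(v)/2.\tag{5}$$

For bad $v$ and $s\ge12a_j/\Delta(v)$, (5) forces $\hat f_v(s)-f(v)\ge\Delta(v)/6$. This has probability at most $e^{-s\Delta(v)^2/18}$. For bad $v$, let $c_v$ be $\Delta(v)$ times the number of $s\ge0$ satisfying (5). Then
$$\mathbb Ec_v\le1+12a_j+18/\Delta(v)\le15a_j.$$

If $v$ is not bad, put $c_v=12r_j(n_j+1)$ when $j<L$, and $c_v=0$ when $j=L$. In every case $c_v$ bounds the regret of the charged plays of $v$, depends only on the samples of $v$, and satisfies $\mathbb Ec_v\le24da_j$.

**Third step: summing over nodes.** Suppose $v$ has a charged play and its parent $u$, of depth $j$, is bad. Then $\Delta(u)\ge\frac{12}{13}\Delta(v)>2Z$. The last play of $u$ therefore implies (5) for $u$ with $s=n_j$. This event is independent of $c_v$ and has probability at most
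$$p_u=\exp\bigl(-d(\Delta(u)/r_j)^2/18\bigr).$$
Put $p_u=1$ if $u$ is not bad.

By Proposition 1(2) at radius $\min(1,2^kr_j)$, at most $(6\cdot2^k)^dQ$ nodes of depth $j$ have gap at most $2^kr_j$. Thus
$$\sum_{u\in V_j}p_u\le96^dQ+Q\sum_{k\ge4}\bigl(12\cdot2^ke^{-4^k/18}\bigr)^d\le97^dQ.$$
The expected charged regret is at most $24d\cdot485^dQ\sum_ja_j$, and $\sum_ja_j\le4\cdot2^L$. ∎

*Proof of Theorem 7.* For part 1, put $\varepsilon=(C/(\gamma(z)n))^{1/(z+2)}$. Take $\mathcal Y=\mathcal X$ and $r_L\in(\varepsilon/2,\varepsilon]$. We have
$$|G|^{2d}\varepsilon^{-\lfloor z\rfloor}\le C\varepsilon^{-z}/\gamma(z).$$
For integer $z$ this follows from the hypothesis on $C$. Otherwise it holds once $\varepsilon^{z-\lfloor z\rfloor}\le|G|^{-2d-1}$, which a large $p$ ensures. Lemma 4 then allows $Q=44^dn\varepsilon^2$, and Proposition 6 gives regret at most $A^dn\varepsilon$.

For part 2, if $\varphi(z)=0$ then $\mathcal Y_z=\{0\}$, so the origin is optimal. Otherwise take $\mathcal Y=\mathcal Y_z$ and choose $L$ with $2^{(\varphi(z)+2)L}L^{\beta(z)}\asymp n$. Lemma 5 and Proposition 6 give regret $\lesssim n2^{-L}$, which is the stated rate. ∎

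## C Regret Lower Bound

### C.1 From packings to instances

Put $M=C/100^d\ge1$.

**Lemma 12.** *Let $z\le w$, $0<\eta\le1$ and $K\ge1$. Let $x_0=0,x_1,\dots,x_K$ be an $\eta$-packing in $\mathcal X$, and put $S=\bigcup_{i\ge1}Gx_i$. Suppose*
$$N(S,r)\le Mr^{-z}\quad(\eta\le r\le1),\qquad N(Gx_i,r)\le Mr^{-w}\quad(0<r\le\eta).$$
*Then any strategy with regret at most $n\eta/64$ throughout $\mathcal F(w)$ has regret at least*
$$\frac{K\eta}{16}\min(n/2,\eta^{-2})$$
*on some instance in $\mathcal F(z)$. In particular, if $w=z$ and $K\ge n\eta^2$, then $\mathbf R^*_n(z)\ge n\eta/64$.*

*Proof.* Put $S_0=S\cup\{0\}$ and $b_i(x)=(\eta-\mathcal D_G(x,x_i))_+$. The $b_i$ have disjoint supports. Use Bernoulli rewards with means
$$f_0=\tfrac12-\tfrac18\operatorname{dist}(\cdot,S_0)+\tfrac1{16}b_0,\qquad f_i=f_0+\tfrac18b_i\quad(i\ge1).$$
These functions are invariant and 1-Lipschitz, with values in $[\frac38,\frac58]$. For each $i\ge0$, the function $f_i$ is maximized at $x_i$, and its gap satisfies
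$$\Delta_i(x)\ge\tfrac18\operatorname{dist}(x,S_0)+\tfrac1{16}\min(\eta,\mathcal D_G(x,x_i)).\tag{6}$$

For $\eta/16\le r\le1$, the $r$-optimal set lies in $S_0+8rB$. Proposition 1(1) with $s=\max(r,\eta)$ covers it by $2\cdot49^dMr^{-z}$ balls. For $r<\eta/16$, it lies in $Gx_i+16rB$ and needs at most $35^dN(Gx_i,r)$ balls. Hence $f_0\in\mathcal F(z)$ and $f_i\in\mathcal F(w)$.

For $i\ge1$, let $T_i$ count the rounds with $b_i(X_t)>0$. The regret hypothesis and (6) give $\mathbb E_iT_i\ge3n/4$. The chain rule for relative entropy and the bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ give
$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\eta^2\,\mathbb E_0T_i/15.$$
If $\mathbb E_0T_i\le n/2$, Pinsker's inequality makes the left side at least $1/8$. So in all cases $\mathbb E_0T_i\ge\min(n/2,\eta^{-2})$. Under $f_0$, each round counted by $T_i$ costs at least $\eta/16$. Sum over $i$. ∎

### C.2 Proof of Theorem 8(1)

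Choose $H$ of index $\gamma=\gamma(z)$ such that $E=\mathrm{Fix}(H)$ has dimension $k>z$. For $g\notin H$, minimality of the index makes $E_g=E\cap\mathrm{Fix}(g)$ a proper subspace of $E$. Put
$$\sigma=\tfrac12\rho_0\gamma^{-1/z},\qquad\rho_1=\sigma/(8d|G|^2).$$

The points within $t\sigma$ of a hyperplane of $E$ occupy at most a fraction $dt$ of $E\cap\sigma B$. So some $y\in E\cap\sigma B$ is at distance at least $\sigma/(2d|G|)$ from $0$ and from every $E_g$. By (3), $\|gy-y\|\ge4\rho_1$ for $g\notin H$. Hence $\mathcal D_G$ equals the Euclidean distance on $y+\rho_1(E\cap B)$. All points of this ball have norm at least $3\rho_1$.

Define $\eta$ and $\rho$ by
$$\eta^{z+2}=\frac{M}{6^d\gamma n},\qquad\gamma(3\rho/\eta)^k=M\eta^{-z}.$$
Here $\rho$ is proportional to $\eta^{1-z/k}$, and $0<z<k$. The remaining factors are bounded above and below by powers of $C|G|/\rho_0$. Thus $\eta\le\rho\le\rho_1$ when $p(d,z)$ is large enough.

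A maximal $\eta$-packing $x_1,\dots,x_K$ of $y+\rho(E\cap B)$ has $K\ge(\rho/2\eta)^k\ge n\eta^2$. It remains an $\eta$-packing when $0$ is added.

Its orbit $S$ lies in $2\sigma B\subseteq\mathcal X$, so one ball covers it when $r\ge2\sigma$. It also lies in $\gamma$ copies of a $k$-dimensional ball of radius $\rho$. For $\eta\le r\le2\sigma$ we have $\gamma\le r^{-z}$, and therefore
$$N(S,r)\le\gamma\max\{1,(3\rho/r)^k\}\le Mr^{-z}.$$
For $r\le\eta$, we have $N(Gx_i,r)\le\gamma\le r^{-z}$. Lemma 12 gives $\mathbf R_n^*(z)\ge n\eta/64$. ∎

### C.3 Proof of Theorem 8(2)

Identify a profile $\ell$ with the word consisting of $\ell_0$ zeros, then $\ell_1$ ones, and so on. Let $\ell|_j$ be the profile of its first $j$ letters.

**Lemma 13.** *Fix a chain $c$. For each $L$ there are disjoint sets $\mathcal P(\ell)\subseteq B$, indexed by the profiles of length $L$, with the following properties.*

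1. *$|\mathcal P(\ell)|=2^{\ell\cdot q}$, and distinct points of $\bigcup_\ell\mathcal P(\ell)$ have $\mathcal D_G$-distance $\gtrsim r_L$.*
2. *For each profile $\ell^*$ of length $j\le L$,*
$$N\Bigl(\bigcup_{\ell:\,\ell|_j=\ell^*}G\mathcal P(\ell),\,r_j\Bigr)\lesssim2^{\ell^*\cdot m}.$$
3. *$N(Gx,r)\lesssim r^{-o(c)}$ for $x\in\mathcal P(\ell)$ and $0<r\le1$.*

*Proof.* Let $\Lambda\subseteq\mathrm{Fix}(G)\cap\frac12B$ be a grid of $2^{Lq_0}$ points with spacing $\gtrsim r_L$. Induct on $k$. For $k=0$, take $\mathcal P((L))=\Lambda$.

For $k\ge1$, choose $y\in V'$ with stabilizer $H_1$ and norm $1/4$. Take its slice $W\subseteq V'$, with $\rho\le1/20$. By Lemma 10(3), $(H_1,\dots,H_k)$ is a chain for $(H_1,W)$. Let $\mathcal P'(\ell')$ be the sets given by induction. For $0\le t\le L$ and $\ell'$ of length $L-t$, put
$$\mathcal P(t,\ell')=\Lambda+2^{-t}\bigl(y+\rho\mathcal P'(\ell')\bigr).$$

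The cardinality follows from (4). Points with different grid components are separated because $G$ fixes those components. The $V'$-component has norm in $2^{-t}[0.2,0.3]$, so different values of $t$ give distance at least $r_L/20$. For equal $t$, use Lemma 10(1) and induction. This proves part 1.

For part 2, if $\ell^*_0=j$, then the union lies within $r_j$ of $\mathrm{Fix}(G)\cap B$ and needs $\lesssim2^{jq_0}$ balls. Otherwise $t=\ell_0^*<j$ and $\ell'|_{j-t}$ are both fixed. By Lemma 10(2), induction and (4), the number of balls needed is
$$\lesssim2^{jq_0}\,2^{(j-t)o(H_1)}\,2^{(\ell'|_{j-t})\cdot m'}=2^{\ell^*\cdot m}.$$

Part 3 also follows from Lemma 10(2) and induction, since shrinking by $2^{-t}$ cannot increase a covering number. ∎

**Lemma 14.** *Let $0<z\le w\le d$ and $\varphi(z;w)>0$. There is $\kappa>0$ such that, for all large $L$, the hypotheses of Lemma 12 hold with*
$$\eta=\kappa2^{-L},\qquad K\gtrsim2^{L\varphi(z;w)}L^{\beta(z;w)}.$$

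*Proof.* Fix a chain $c$ with $o(c)\le w$ that attains both $\varphi(z;w)$ and $\beta(z;w)$.

**Step 1.** We construct $P\subseteq B$, with pairwise $\mathcal D_G$-distances $\gtrsim r_L$, such that
$$|P|\gtrsim2^{L\varphi_c(z)}L^{\beta_c(z)},\qquad N(GP,r_j)\lesssim2^{zj}\quad(0\le j\le L).\tag{7}$$

If $z<m_0$, take a maximal $r_L$-packing of the ball of radius $r_L^{1-z/m_0}$ about $0$ in $\mathrm{Fix}(G)$. It has $\gtrsim2^{zL}$ points. Its covering number at $r_j$ is $\lesssim\max(1,2^{zL-m_0(L-j)})\le2^{zj}$.

If $z=m_0$, or $z\ge m_k$, or $z$ is a corner of $\varphi_c$, then $\beta_c(z)=0$. In these cases some $i$ has $m_i\le z$ and $q_i=\varphi_c(z)$. Take $P=\mathcal P(\ell)$ with $\ell_i=L$.

Otherwise, let $m\mapsto\alpha+sm$ be the tangent line at $z$. Let $I$ index the points on it, and put $b=|I|-2$. The least and greatest indices $i_-,i_+\in I$ satisfy $m_{i_-}<z<m_{i_+}$.

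Fix a small $\delta>0$ and put $T=zL-b\log_2L$. For each choice of the $b$ middle coordinates in $\{0,\dots,\lfloor\delta L\rfloor\}$, select one profile supported on $I$ with
$$T-d\le\ell\cdot m\le T,\qquad\ell_{i_-}\ge\delta L.$$
Such a profile exists for large $L$. Indeed, the real solution of $\ell\cdot m=T$ has
$$\frac{\ell_{i_-}}L=\frac{m_{i_+}-z}{m_{i_+}-m_{i_-}}+O(\delta)+o(1),$$
and the fraction lies in $(0,1)$. Rounding $\ell_{i_-}$ up and $\ell_{i_+}$ down lowers $\ell\cdot m$ by at most $d$.

Let $P$ be the union of the selected $\mathcal P(\ell)$. There are between $(\delta L)^b$ and $L^b$ selected profiles, and each has $\ell\cdot q=\alpha L+s\,\ell\cdot m$. Hence $|P|\gtrsim2^{(\alpha+sz)L}L^{b(1-s)}$.

For $j\le\delta L$, all selected profiles have the same truncation. So $N(GP,r_j)\lesssim2^{jm_{i_-}}\le2^{zj}$.

For larger $j$, note that $(\ell|_j)\cdot m-zj$ is convex in $j$, because the $m_i$ increase. For large $L$ it is at most $-b\log_2L$ both at $j=\lfloor\delta L\rfloor$ and at $j=L$, and hence between them. Summing Lemma 13(2) over at most $L^b$ profiles proves (7).

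**Step 2.** Choose $\kappa_1\in(0,1]$, independent of $L$, such that $P$ is a $2\kappa_1r_L$-packing. By (7), Proposition 1(1) and Lemma 13(3), there is a constant $A_1$ with
$$N(GP,r)\le A_1r^{-z}\quad(\kappa_1r_L\le r\le1),\qquad N(Gx,r)\le A_1r^{-w}\quad(x\in P,\ r\le1).$$

Scale $P$ by a constant $t\le\rho_0$ with $A_1t^z\le1$, and put $\eta=t\kappa_1r_L$. The covering hypotheses of Lemma 12 now hold, since one ball suffices for $r\ge t$. At most one point of $tP$ has norm at most $2\eta$. Remove it if present, and add $0$. ∎

To prove Theorem 8(2), take $w=z$. Choose $L$ so that $2^{(\varphi(z)+2)L}L^{\beta(z)}$ is of order $n$, with a constant large enough that $K\ge n\eta^2$. Lemma 12 gives $\mathbf R_n^*(z)\gtrsim n2^{-L}$. ∎

## D Proof of Theorem 9

**Necessity.** Condition (2) is automatic if $\theta(w)=1$ or $\varphi(z;w)=0$. Otherwise fix $0<a<1-\theta(w)$, so that $a<1/2$. Apply Lemma 14 with $\eta\asymp n^{-a}$.

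For large $n$, the regret on $\mathcal F(w)$ is at most $n\eta/64$, and $\eta^{-2}\le n/2$. Lemma 12 then gives regret at least $K/(16\eta)\gtrsim n^{a(1+\varphi(z;w))}$ on $\mathcal F(z)$. Let $a\uparrow1-\theta(w)$.

**Sufficiency.** We use phased elimination, restricting the finer phases to orbits of lower dimension. Put
$$\mathcal Y^{(j)}=\bigcup\{\mathcal Y_w:n^{\theta(w)-1}\le r_j\},\qquad\mathcal A_0=\mathcal X.$$
Phase $j\ge0$ proceeds as follows.

1. Choose a maximal subset $V_j$ of $\mathcal A_j\cap\mathcal Y^{(j)}$ with pairwise $\mathcal D_G$-distances above $r_j$. If it is empty, play an arm kept in the previous phase until the end. This cannot happen for $j=0$.
2. Play each arm of $V_j$ exactly $\lceil4^j\log n\rceil$ times. Keep those whose empirical mean is within $3r_j$ of the best.
3. Let $\mathcal A_{j+1}$ consist of the points of $\mathcal A_j$ within $\mathcal D_G$-distance $r_j$ of a kept arm.

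At most $n$ estimates are formed. By Hoeffding's inequality, with probability at least $1-2/n$ each is accurate to within its $r_j$. The complementary event contributes at most $2$ to the regret, so assume accuracy.

Fix $f\in\mathcal F(z)$ and an optimal arm $x^*$. Let $J$ be the last index with $r_J\ge n^{\theta(z)-1}$. For $j\le J$, we have $x^*\in\mathcal Y_z\subseteq\mathcal Y^{(j)}$.

If also $x^*\in\mathcal A_j$, then its nearest point in $V_j$ is kept, and every kept arm has gap at most $6r_j$. By induction, $x^*\in\mathcal A_j\subseteq\mathcal X_{16r_j}$ for every phase $j\le J+1$ that is reached.

For $j\le J$, we have $\mathcal Y^{(j)}=\mathcal Y_w$ for some $w\ge z$ with $2^j\le n^{1-\theta(w)}$, because $\mathcal Y_w$ depends only on $\lfloor w\rfloor$. By Lemma 5 and Proposition 1(2), the regret of phase $j$ is, up to a power of $\log n$, at most
$$2^{j(1+\varphi(z;w))}\le n^{(1-\theta(w))(1+\varphi(z;w))}\le n^{\theta(z)}.$$
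There are $O(\log n)$ such phases. All later plays lie in $\mathcal A_{J+1}$ and together cost at most $16nr_{J+1}\le16n^{\theta(z)}$. ∎

## E Examples of Symmetry Groups

**Example 15 (Finite groups).** A cyclic group of any order rotating two coordinates has $\gamma(z)=1$ for $z<d-2$.

For an irreducible family, let $G$ permute the coordinates of $\mathbb C^k$ and multiply them independently by $t$-th roots of unity, where $t\ge3$. Then $|G|=k!\,t^k$. The subgroup fixing the first $\lfloor z/2\rfloor+1$ coordinates gives $\gamma(z)\le k!\,t^{\lfloor z/2\rfloor+1}$. So $|G|/\gamma(z)\ge t$ for every $z<2k-2$, and (1) fails as $t\to\infty$.

For permutations of $d$ coordinates, $\dim\mathrm{Fix}(H)$ is the number of $H$-orbits on the coordinates. The largest subgroup with more than $z$ orbits is $S_{d-\lfloor z\rfloor}$. Hence $\gamma(z)=d!/(d-\lfloor z\rfloor)!$.

**Example 16 (Logarithms).** Let a $k$-torus rotate the coordinates of $\mathbb C^k$ independently. A point with $i$ nonzero coordinates has $q=o=i$, so all points $(m_i,q_i)$ lie on a line of slope $1/2$. For $1\le z<2k$,
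$$\mathbf R_n^*(z)\asymp n^{\frac{z+2}{z+4}}(\log n)^{\frac{\min(\lfloor z\rfloor,k)-1}{z+4}}.$$

**Example 17 (Matrix factorization).** Stack the two factors into a $J\times K$ matrix, with $J\ge K\ge2$. Let $O(K)$ act on the right, and let $\mathcal X$ be the Frobenius unit ball. A matrix of rank $i$ has stabilizer $O(K-i)$, with
$$o_i=iK-\tbinom{i+1}2,\qquad q_i=iJ-\tbinom i2,\qquad m_i=i(J+K-i).$$
The ratio $q_i/m_i$ strictly increases for $i\ge1$. Hence $\beta=0$, and $\varphi(z)=0$ for $z<K-1$. For larger $z$, we have $\varphi(z)=zq_i/m_i$, where $i$ is the largest rank with $o_i\le z$.

For $J=4$ and $K=3$ this gives:

| Range of $z$ | $\varphi(z)$ | Order of $\mathbf R^*_n(z)$ |
|---|---|---|
| $0<z<2$ | $0$ | $0$ |
| $2\le z<3$ | $2z/3$ | $n^{(2z+3)/(2z+6)}$ |
| $3\le z\le12$ | $3z/4$ | $n^{(3z+4)/(3z+8)}$ |

At $z=3$ the exponent jumps from $3/4$ to $13/17$. By (2), a strategy that is optimal at $z=3$ has exponent at least $(3z+4)/17$ for $z<3$. This exceeds the minimax exponent throughout $2.9\le z<3$.
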